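# Substitution Among Independent Assets for the Optimized-Certainty-Equivalent Maximizing Investor

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An investor maximizes the Optimized Certainty Equivalent (OCE) of a portfolio of independent bounded risky assets, and keeps part of his wealth in a safe asset. We ask when the risky assets are gross substitutes. We answer this for smooth, increasing, strictly concave utilities $u$ on the whole line, with the property required at every reference point of $u$. It holds for any number of assets if and only if it holds for three, and this is equivalent to an explicit difference inequality for $u''$. If $u'$ is completely monotone, two assets are always substitutes, while three or more are always substitutes exactly when

$$-u''(t)=Ae^{-\theta_1t}+Be^{-(\theta_1+\theta_2)t/2}+Ce^{-\theta_2t},\qquad A,B,C\ge0,\quad B^2\le 4AC .$$

With the reference point fixed, no holding ever increases with the safe return if and only if $u$ is linear plus exponential. For power and logarithmic utilities, substitution fails with three assets under both the OCE and the Expected Utility criteria.

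**Key Words:** Portfolio Selection, Optimized Certainty Equivalent, Independent Assets, Gross Substitutes, Mixed Risk Aversion

## 1. Introduction

The interaction of independent risks has been studied mainly under the Expected Utility (EU) criterion. McEntire [14] determined which independent assets enter an optimal portfolio. Pratt and Zeckhauser [16] and Kimball [12] found conditions under which one risk makes another less attractive. The effect of opening one market on the demand for a second, independent one is treated in Gollier [7, Ch. 10], Eeckhoudt and Gollier [6], and Gollier and Kimball [8]. These substitution results concern two risks at a time. For many independent bets with small edges and logarithmic utility, Long [13] shows that, to leading order, each stake shrinks in the presence of the others. We know of no earlier characterization for three or more assets.

Ben-Tal and Teboulle [4] analyzed portfolio selection under the criterion

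$$S_u(X):=\sup_{\eta\in\mathbb R}\{\eta+Eu(X-\eta)\},$$

the *Optimized Certainty Equivalent* of [3]. Let $R=(R_1,\dots,R_n)^T$ be the risky returns, $\rho$ the safe return, and $s(y):=S_u(y^TR)$. A *diversifier* is an investor who holds some of the safe asset. His risky holdings solve

$$\max_{y\ge0}\{s(y)-p^Ty\}\tag{1.1}$$

with $p=\rho e$, where $e=(1,\dots,1)^T$. We allow any price vector $p$. Raising $p_j$ has the same effect as subtracting a constant from $R_j$.

Two results of [4] hold for all utilities. For a complete diversifier, the total $\sum y_i$ decreases with $\rho$. For independent assets, asset $i$ is held exactly when $E(R_i)>\rho$. Thus one knows the movement of the total and the set of assets held, but not the movement of a single holding. Does $y_i$ rise when another asset becomes worse? Does it fall when $\rho$ rises? Since (1.1) has no wealth effects, these are questions of pure substitution.

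Section 2 reduces both questions to the sign of a partial covariance, and Section 3 treats two assets, where monotone prudence suffices. The main result is in Section 4. It characterizes the utilities on the whole line for which independent assets are gross substitutes at every reference point, and shows that three assets decide the matter for all $n$. Section 5 solves the characterizing inequality for the mixed risk averse utilities of Caballé and Pomansky [5].

Section 6 shows, at a fixed reference point, that the effect of $\rho$ has the same sign for every holding in every market only for the linear plus exponential utilities of Bell [2]. This result is in the spirit of Hart's negative results on wealth effects [9]. Section 7 draws consequences for the dual problem of [4].

Section 8 treats power and logarithmic utilities, and shows that the two-asset EU theory does not extend to three assets. We do not classify general utilities on a half-line, nor the utilities having the substitution property at just one reference point.

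## 2. The OCE Demand: Basic Properties

Let $U$ be the class of $C^2$ functions $u:\mathbb R\to\mathbb R$ with $u'>0$, $u''<0$, $u(0)=0$ and $u'(0)=1$. Throughout,

$$h:=-u'',\qquad\text{so that}\qquad\int_0^\infty h\le1 .$$

A von Neumann–Morgenstern utility has no preferred origin, but the OCE requires one. The normalization of $u$ at the *reference point* $z$ is

$$u_z(t):=[u(z+t)-u(z)]/u'(z)\in U .$$

A *market* is a finite list of independent, bounded, nondegenerate returns. By [4, Proposition 2.2 and (2.7)],

$$\nabla s(y)=E[u'(W)R],\qquad -\nabla^2s(y)=Eh(W)\cdot\operatorname{Cov}_Q(R).\tag{2.1}$$

Here $W=y^TR-\eta$, the number $\eta$ solves $Eu'(W)=1$, and $Q$ is the probability with density $h(W)/Eh(W)$. In particular $s$ is strictly concave. The solution of (1.1), when it exists, is the *demand* $y(p)$.

**Definition.** The utility $u$ has property $(S_n)$ if the following holds for every $z$ and every market with at most $n$ assets. Whenever the demand of $u_z$ exists at $p$ and $p'$, with $p\le p'$ and $p_i=p_i'$, we have $y_i(p)\le y_i(p')$.

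It has property $(M_n)$ if, in every market with at most $n$ assets, each coordinate of the demand $y(\rho e)$ of $u$ itself is nonincreasing in $\rho$, where it exists.

A *system* $x=(x_1,\dots,x_m)$, $m\ge2$, is a vector of independent, bounded, nondegenerate random variables. Put $W=\sum x_i$, define $Q$ as above, and let $\Gamma(x):=\operatorname{Cov}_Q(x)$. Write $f^\perp$ for the residual of $f$ after projection in $L^2(Q)$ on the span of $1,x_3,\dots,x_m$. The *partial covariance* is

$$\pi(x):=E_Q[x_1^\perp x_2^\perp].$$

By block inversion, $(\Gamma^{-1})_{12}$ and $\pi$ have opposite signs. Let $\mu_1,\mu_2$ and $\kappa$ be the conditional means and covariance of $x_1,x_2$ under $Q$, given $x_3,\dots,x_m$. Then

$$\pi(x)=E_Q\kappa+E_Q[\mu_1^\perp\mu_2^\perp].\tag{2.2}$$

**Lemma 2.1** Let $u\in U$.

(a) $(S_n)$ holds if and only if $\pi(x)\ge0$ for all systems with $m\le n$.

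(b) $(M_n)$ holds if and only if $\pi(x)\le0$ for all systems with $m\le n$ and $Eu'(W)=1$.

**Proof:** *If.* Suppose the demand exists at $p$. By strict concavity, $K=\{y\ge0:s(y)\ge p^Ty\}$ is compact. It contains the corresponding set for every $p'\ge p$, so the demand exists at all such $p'$. The demand is Lipschitz in $p'$, since $s$ is strongly concave on $K$.

Follow the demand along $p+\tau d$, $d\ge0$. At a point of differentiability let $I=\{k:y_k>0\}$. Then $\dot y_k=0$ for $k\notin I$, and

$$\dot y_I=-H^{-1}d_I,\qquad H:=-\nabla^2_{II}s(y).$$

By (2.1) applied to $u_z$, the matrix $H$ is a positive multiple of $D^{-1}\Gamma(x)D^{-1}$. Here $D=\operatorname{diag}(y_I)$, and $x_k=y_kR_k+\text{constant}$, with $Eu'(W)=u'(z)$.

In case (a), the off-diagonal entries of $H^{-1}$ are nonpositive, so $d_i=0$ gives $\dot y_i\ge0$. In case (b), all entries of $H^{-1}$ are nonnegative, so $d=e$ gives $\dot y\le0$. Now integrate in $\tau$.

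*Only if.* Given a system, choose $z$ with $u'(z)=Eu'(W)$; in case (b), $z=0$. Take any $y>0$ and put $R_k=x_k/y_k+b_k$. By shift additivity of the OCE, the constants $b_k$ can be chosen so that $\nabla s(y)=\rho e$. Then $y=y(\rho e)$, and the Jacobian of the demand there is a negative multiple of $D\Gamma^{-1}D$. This proves (a).

In case (b), $dy_1/d\rho$ is a negative multiple of $\sum_k(\Gamma^{-1})_{1k}y_k$. If $\pi(x)>0$, this derivative is positive when $y_2$ is large. Q.E.D.

We shall use two families of test systems. Put

$$r_a(t):=h(t+a)/h(t),\qquad k_{ab}:=r_{a+b}-r_ar_b .$$

For $t_1<t_2<t_3$ with $t_2=(1-\lambda)t_1+\lambda t_3$, put

$$\omega:=(1-\lambda,\,-1,\,\lambda),\qquad\Delta f:=\sum_j\omega_jf(t_j).$$

**Lemma 2.2** (a) Let $m=2$, $x_1\in\{t,t+a\}$ and $x_2\in\{0,b\}$, with $a,b>0$. Then $\pi(x)$ has the sign of $k_{ab}(t)$.

(b) Let $a,b\ne0$ and let $q$ be a positive probability vector. Let $x_1=a$ and $x_2=b$ with probability $\delta$ each, and let them be $0$ otherwise. Let $P(x_3=t_j)$ be proportional to $q_j/h(t_j)$. Then

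$$\lim_{\delta\to0}\frac{\pi(x)}{\delta^2}=ab\Big\{\sum_jq_jk_{ab}(t_j)+\frac{\Delta r_a\,\Delta r_b}{\sum_j\omega_j^2/q_j}\Big\}.\tag{2.3}$$

**Proof:** The covariance of two binary variables has the sign of the determinant of their probability table. This gives (a).

In (b) we have $Q(x_3=t_j)\to q_j$, $\mu_1/\delta\to ar_a$, $\mu_2/\delta\to br_b$ and $\kappa/\delta^2\to abk_{ab}$. In $L^2(q)$, the orthogonal complement of the affine functions is spanned by $(\omega_j/q_j)_j$. Substitute in (2.2). Q.E.D.

## 3. The Case of Two Risky Assets

The next result is the familiar link between total positivity and positive correlation; see Karlin and Rinott [10]. For $u\in C^3$, log-convexity of $h$ means that the absolute prudence $-u'''/u''$ is nonincreasing, which is the condition on prudence in [12].

**Proposition 3.1** Let $u\in U$. Then $(S_2)$ holds if and only if $h$ is log-convex. If $h$ is log-concave, then $(M_2)$ holds.

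**Proof:** By Lemma 2.2(a), $(S_2)$ gives $h(t)h(t+2a)\ge h(t+a)^2$, hence log-convexity. For the two sufficiency claims, let $x'$ be an independent copy of $x$. Then $4[Eh(W)]^2\pi(x)$ equals

$$E\big[(x_1-x_1')(x_2-x_2')\{h(x_1+x_2)h(x_1'+x_2')-h(x_1+x_2')h(x_1'+x_2)\}\big].$$

The integrand is nonnegative for log-convex $h$ and nonpositive for log-concave $h$. Q.E.D.

For more assets, total positivity of $Q$ signs the entries of $\Gamma$, whereas we need those of $\Gamma^{-1}$. For Gaussian laws, total positivity is equivalent to the required sign pattern of the inverse [11]. Here the sign pattern is much more restrictive.

## 4. A Substitution Theorem

For log-convex $h$ define

$$\theta_1:=-\lim_{t\to+\infty}\frac{\log h(t)}t,\qquad\theta_2:=-\lim_{t\to-\infty}\frac{\log h(t)}t .$$

Since $h$ is integrable at $+\infty$, we have $0\le\theta_1<\infty$ and $\theta_1\le\theta_2\le\infty$. The ratio $r_a(t)$ tends to $e^{-\theta_1a}$ at $+\infty$ and to $e^{-\theta_2a}$ at $-\infty$. When $\theta_2<\infty$, put

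$$\varphi_\lambda(a):=\lambda e^{-\theta_1a}+(1-\lambda)e^{-\theta_2a}.$$

**Theorem 4.1** For $u\in U$ the following are equivalent.

(a) $(S_3)$ holds.

(b) $(S_n)$ holds for every $n$.

(c) The function $h$ is log-convex, $\theta_2<\infty$, and for all $t,a,b\in\mathbb R$ and $\lambda\in[0,1]$,

$$ab\,\big[h(t+a+b)-\varphi_\lambda(b)h(t+a)-\varphi_\lambda(a)h(t+b)+\varphi_\lambda(a)\varphi_\lambda(b)h(t)\big]\ge0.\tag{4.1}$$

Inequality (4.1) comes from assets that make a single rare jump. The following lemma passes from such assets to arbitrary ones.

**Lemma 4.1** Let $\lambda\in[0,1]$ and $\varphi(a)=\lambda e^a+(1-\lambda)e^{-a}$. Let $F$ be continuous, with

$$a\,[F(t+a)-\varphi(a)F(t)]\ge0\qquad\text{for all }t,a.\tag{4.2}$$

For a bounded random variable $x$ put $m^\pm:=E(xe^{\pm x})/E(e^{\pm x})$. Then

$$E\big[(x-\lambda m^+-(1-\lambda)m^-)F(x)\big]\ge0 .$$

**Proof:** After multiplication by $Ee^x\,Ee^{-x}$, the expectation becomes

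$$E\big[(x-\lambda x'-(1-\lambda)x'')\,e^{x'-x''}F(x)\big],$$

where $x',x''$ are independent copies of $x$. It suffices to show that the sum of the integrand over the six permutations of any values $t_1\le t_2\le t_3$ is nonnegative.

Put $a=t_2-t_1$, $b=t_3-t_2$ and $F_j=F(t_j)$. Collecting terms, the sum equals $aT'+bT$, where

$$T=2\cosh a\;F_3-\varphi(b)F_1-\varphi(a+b)F_2,$$

$$T'=-2\cosh b\;F_1+\varphi(-a)F_3+\varphi(-a-b)F_2 .$$

*Case 1:* $F_3\ge0$. By (4.2), $F_1\le F_3/\varphi(a+b)$ and $F_2\le F_3/\varphi(b)$. The ratio $\xi=\varphi(a+b)/\varphi(b)$ lies in $[e^{-a},e^a]$. Hence

$$T\ge F_3\,(2\cosh a-\xi-1/\xi)\ge0 .$$

*Case 2:* $F_3<0$. By (4.2) with negative increments, $F_1\le\varphi(-a-b)F_3$ and $F_2\le\varphi(-b)F_3$. Hence

$$\begin{aligned}T&\ge F_3\,[2\cosh a-\varphi(b)\varphi(-a-b)-\varphi(a+b)\varphi(-b)]\\&=4\lambda(1-\lambda)F_3\,[\cosh a-\cosh(a+2b)]\ \ge\ 0.\end{aligned}$$

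Finally, $-F(-t)$ satisfies (4.2) with $1-\lambda$ in place of $\lambda$. For this function and the points $-t_3\le-t_2\le-t_1$, the expression $T$ becomes $T'$. Thus $T'\ge0$. Q.E.D.

**Proof of Theorem 4.1:** Clearly (b) implies (a).

*(a) implies (c).* By Proposition 3.1, $h$ is log-convex, so $K_{ab}:=abk_{ab}\ge0$. By Lemma 2.1, the limit (2.3) is nonnegative for every $q$. By the Cauchy–Schwarz inequality, the infimum over $q$ of $(\sum q_jK_{ab}(t_j))(\sum\omega_j^2/q_j)$ is the right side of

$$-ab\,\Delta r_a\,\Delta r_b\le\Big(\sum_j|\omega_j|\sqrt{K_{ab}(t_j)}\Big)^2,\tag{4.3}$$

so (4.3) holds. Fix $t$ and $\lambda\in(0,1)$. Take $(t_1,t_2,t_3)=(t-\lambda N,\ t,\ t+(1-\lambda)N)$, and let $N\to\infty$.

Suppose first that $\theta_2=\infty$. Take $a=1$ and $b=-1$, so that $K_{ab}=r_1r_{-1}-1$. Then $r_1(t_1)\to0$ and $r_{-1}(t_1)\to\infty$, while the values at $t_2,t_3$ stay bounded. Divide (4.3) by $r_{-1}(t_1)$. The limit is

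$$(1-\lambda)\,[\lambda e^{-\theta_1}-r_1(t)]\le0 .$$

This holds for every $t$, contradicting $r_1(-\infty)=0$. Hence $\theta_2<\infty$.

It follows that $K_{ab}(t_1)$ and $K_{ab}(t_3)$ tend to $0$, and that $\Delta r_a\to\varphi_\lambda(a)-r_a(t)$. The limit of (4.3) is therefore

$$ab\,\big[k_{ab}(t)+(r_a(t)-\varphi_\lambda(a))(r_b(t)-\varphi_\lambda(b))\big]\ge0 .$$

Multiplying by $h(t)$ gives (4.1). The cases $\lambda=0,1$ follow by continuity.

*(c) implies (b).* If $\theta_1=\theta_2$, then $h$ is exponential, $Q$ is a product measure, and $\pi=0$. Otherwise put $\bar\theta=(\theta_1+\theta_2)/2$, $\beta=(\theta_2-\theta_1)/2$, and

$$g(t):=e^{\bar\theta t/\beta}h(t/\beta).\tag{4.4}$$

Then $g$ satisfies (4.1) with the function $\varphi$ of Lemma 4.1. Also $ge^{-t}$ is nonincreasing and $ge^t$ is nondecreasing.

Given a system, tilt the law of each $x_i$ by $e^{-\bar\theta x_i}$ and then multiply $x_i$ by $\beta$. The variables remain independent, and $Q$ now has density proportional to $g(W)$. So we may work with $g$.

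For $i=1,2$ let $m_i^-<m_i^+$ be the tilted means of Lemma 4.1, and put

$$X_i:=(x_i-m_i^-)/(m_i^+-m_i^-).$$

Fix $\lambda\in[0,1]$. By (4.1), the function $F(v)=b[g(t+v+b)-\varphi(b)g(t+v)]$ satisfies (4.2) for all $t,b$. Apply Lemma 4.1 to $F$ and $x_1$. The conclusion says that

$$G(t):=E[(X_1-\lambda)g(t+x_1)]$$

also satisfies (4.2). A second application, to $G(t+\cdot)$ and $x_2$, gives

$$E[(X_1-\lambda)(X_2-\lambda)\,g(t+x_1+x_2)]\ge0\qquad\text{for all }t\in\mathbb R,\ \lambda\in[0,1].\tag{4.5}$$

Let $M_1,M_2$ and $\hat\kappa$ be the conditional means and covariance of $X_1,X_2$ under $Q$, given $x_3,\dots,x_m$. With $t=x_3+\dots+x_m$, (4.5) reads

$$\hat\kappa+(M_1-\lambda)(M_2-\lambda)\ge0 .$$

The conditional law of $x_1$ has a density whose product with $e^{-x_1}$ is nonincreasing and whose product with $e^{x_1}$ is nondecreasing. By Chebyshev's covariance inequality, its mean lies in $[m_1^-,m_1^+]$. So $M_1\in[0,1]$, and likewise $M_2\in[0,1]$. We may therefore choose $\lambda=(M_1+M_2)/2$, which gives

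$$\hat\kappa\ge\tfrac14(M_1-M_2)^2 .$$

Orthogonal projection does not increase norms, so

$$E_Q[M_1^\perp M_2^\perp]\ \ge\ -\tfrac14E_Q\big[(M_1^\perp-M_2^\perp)^2\big]\ \ge\ -\tfrac14E_Q\big[(M_1-M_2)^2\big]\ \ge\ -E_Q\hat\kappa .$$

By (2.2), $\pi(x)\ge0$. Q.E.D.

## 5. The Case of Mixed Risk Aversion

We first show that (4.1) keeps $h$ close to a sum of two exponentials.

**Proposition 5.1** Let $u\in U$ satisfy $(S_3)$, with $h$ not exponential. Then $0<\theta_1<\theta_2<\infty$, and there are $A,C>0$ such that

$$\big|h(t)-Ae^{-\theta_1t}-Ce^{-\theta_2t}\big|\le2\sqrt{AC}\;e^{-\bar\theta t}\qquad\text{for all }t.\tag{5.1}$$

**Proof:** With $g$ as in (4.4), let $A=\lim_{t\to+\infty}g(t)e^{-t}$ and $C=\lim_{t\to-\infty}g(t)e^{t}$. By monotonicity,

$$g\ge\max(Ae^t,Ce^{-t})\ge Ae^t+Ce^{-t}-\sqrt{AC}.$$

In (4.1) for $g$, take $b=-a$, divide by $a^2e^{2a}$, and let $a\to\infty$. This gives

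$$\lambda(1-\lambda)g(t)\le(1-\lambda)Ae^t+\lambda Ce^{-t}.$$

Optimizing over $\lambda$ yields $g\le Ae^t+Ce^{-t}+2\sqrt{AC}$. If $AC=0$, the two bounds make $g$ exponential, so $A,C>0$. Returning to $h$ gives (5.1). Finally, $h\ge Ae^{-\theta_1t}$ and integrability force $\theta_1>0$. Q.E.D.

A utility $u\in U$ is *mixed risk averse* [5] if $u'$ is completely monotone. By Bernstein's theorem this means that

$$h(t)=\int_{(0,\infty)}e^{-\theta t}\,d\nu(\theta)$$

for a positive measure $\nu$. Such an $h$ is log-convex, so $(S_2)$ always holds.

**Theorem 5.1** Let $u\in U$ be mixed risk averse. Then $(S_3)$ holds, or equivalently $(S_n)$ holds for every $n$, if and only if

$$-u''(t)=Ae^{-\theta_1t}+Be^{-(\theta_1+\theta_2)t/2}+Ce^{-\theta_2t}$$

with $0<\theta_1\le\theta_2$, $A,B,C\ge0$ and $B^2\le4AC$.

**Proof:** The case of exponential $h$ is clear, so we exclude it.

*Only if.* The numbers $\theta_1,\theta_2$ are the endpoints of the support of $\nu$. By dominated convergence, the constants in (5.1) are $A=\nu\{\theta_1\}$ and $C=\nu\{\theta_2\}$. Hence

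$$\int_{(\theta_1,\theta_2)}e^{(\bar\theta-\theta)t}\,d\nu(\theta)\le2\sqrt{AC}\qquad\text{for all }t\in\mathbb R .$$

Letting $t\to\pm\infty$ shows that this part of $\nu$ is concentrated at $\bar\theta$. Its mass $B$ is at most $2\sqrt{AC}$.

*If.* Here $g=Ae^t+B+Ce^{-t}$. For $a\neq0$ put

$$D_af(t):=\frac{f(t+a)-\varphi(a)f(t)}{2\sinh a},\qquad\zeta_a:=\frac1{1+e^a}.$$

Inequality (4.1) says that $D_aD_bg\ge0$. The operator $D_a$ multiplies $e^t$, $e^{-t}$ and $1$ by $1-\lambda$, $-\lambda$ and $\zeta_a-\lambda$ respectively. Since $\zeta_a,\zeta_b\in(0,1)$, we have $(\zeta_a-\lambda)(\zeta_b-\lambda)\ge-\lambda(1-\lambda)$. Therefore

$$\begin{aligned}D_aD_bg&=(1-\lambda)^2Ae^t+\lambda^2Ce^{-t}+B(\zeta_a-\lambda)(\zeta_b-\lambda)\\&\ge\lambda(1-\lambda)\,(2\sqrt{AC}-B)\ \ge\ 0 .\end{aligned}$$

Q.E.D.

For example, if $h$ is proportional to $e^{-t}+Be^{-2t}+e^{-3t}$ with $B\ge0$, the property holds exactly when $B\le2$. If $h$ is proportional to $e^{-t}+Be^{-2t}+e^{-4t}$, it fails for every $B>0$.

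**Remark 5.1** Without mixed risk aversion, the class in Theorem 4.1 is infinite dimensional. Let

$$g=2\cosh t+1+\varepsilon(t),\qquad|\varepsilon|,\ |\varepsilon'|,\ |\varepsilon''|\le1/16 .$$

Direct differentiation shows that $g$ is log-convex. To check (4.1), put $v_a=\zeta_a(1-\zeta_a)$ and

$$N:=2\lambda(1-\lambda)+(\zeta_a-\lambda)(\zeta_b-\lambda)=\lambda(1-\lambda)+(1-\lambda)\zeta_a\zeta_b+\lambda(1-\zeta_a)(1-\zeta_b).$$

Then $D_aD_bg\ge N+D_aD_b\varepsilon$. Each of $|\zeta_a-\lambda||\zeta_b-\lambda|$, $|\zeta_a-\lambda|v_b$, $|\zeta_b-\lambda|v_a$ and $v_av_b$ is at most $N$. Moreover,

$$D_af=(\zeta_a-\lambda)f+\frac{f(\cdot+a)-f}{2\sinh a},\qquad\frac{\min(|a|,2)}{2|\sinh a|}\le3v_a .$$

Hence $|D_aD_b\varepsilon|\le(1+3+3+9)N/16=N$. So (c) holds whenever $h$ is proportional to $e^{-\theta t}g(t)$ with $\theta>1$.

## 6. Effect of the Safe Return on Each Holding

In this section the reference point is fixed, as in [4]. By Proposition 3.1, with two assets both holdings are nonincreasing in $\rho$ whenever $h$ is log-concave. A third asset leaves only a two-parameter family.

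**Theorem 6.1** For $u\in U$ the following are equivalent.

(a) $(M_3)$ holds.

(b) $(M_n)$ holds for every $n$.

(c) $u(t)=(1-k)t+k(1-e^{-\theta t})/\theta$ for some $\theta>0$ and $0<k\le1$.

**Proof:** Under (c), $h$ is exponential and $\pi=0$, which gives (b) and hence (a). Assume now (a).

*Step 1: $h$ decays exponentially at $+\infty$.* Let $a,b>0$ and $t<0<t+a+b$. The probabilities in Lemma 2.2(a) can be chosen so that $Eu'(W)=1$. Hence $k_{ab}(t)\le0$. Letting $t\uparrow0$ gives

$$h(0)h(a+b)\le h(a)h(b).$$

By integrability, $h(a)<h(0)$ for some $a>0$. Iteration gives exponential decay.

*Step 2: $\pi(x)\le0$ whenever $m\le3$ and $Eu'(W)>1$.* Replace $x_m$ by a large constant $v$ with probability $\epsilon_v$, where $\epsilon_v$ is chosen to make $Eu'(W)=1$. As $v\to\infty$, $\epsilon_v$ tends to a limit in $(0,1)$, since $u'(\infty)<1$. By Step 1, the new atom contributes $o(1)$ to all moments of $Q$ of order at most two. Thus the new matrices $\Gamma$ converge to $\Gamma(x)$, and the claim follows.

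*Step 3: behavior at $-\infty$.* For any $t<0$, Step 2 applies to the system of Lemma 2.2(a) when the upper values have small probability. So $k_{ab}(t)\le0$ for all $t<0$ and $a,b>0$.

It follows that $\log h$ is concave on $(-\infty,0]$. Therefore $r_a(-\infty)=e^{\sigma a}$ for some $\sigma\in(-\infty,+\infty]$. It also follows that $\psi:=(u'-1)/h$ satisfies

$$\psi(t)\ge\int_0^1r_a(t)\,da\ge\int_0^1r_a(-1)\,da>0\qquad\text{for }t\le-1.\tag{6.1}$$

*Step 4: conclusion.* Let $a\ne0$ be such that $\ell:=r_a(-\infty)$ is finite, and fix any $t\in\mathbb R$. Use Lemma 2.2(b) with $b=a$ and

$$(t_1,t_2,t_3)=(t-2N,\ t-N,\ t),\qquad q=\Big(\frac{1-\epsilon}2,\frac{1-\epsilon}2,\epsilon\Big).$$

As $\delta\to0$, $Eu'(W)-1$ tends to a positive multiple of $\sum q_j\psi(t_j)$. By (6.1), for small $\epsilon$ this sum is positive for all large $N$. By Step 2, the limit (2.3) is then nonpositive. Letting $N\to\infty$, we get

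$$\epsilon\,k_{aa}(t)+\frac{(r_a(t)-\ell)^2/4}{\frac1{4\epsilon}+\frac5{2(1-\epsilon)}}\le0 .$$

Divide by $\epsilon$ and let $\epsilon\to0$:

$$(r_a(t)-\ell)^2\le r_a(t)\,[r_a(t)-r_a(t+a)].\tag{6.2}$$

If $\sigma=\infty$, take $a=-1$. Then $\ell=0$ and (6.2) is false. So $\sigma$ is finite.

For $a>0$, (6.2) shows that the positive sequence $r_a(t+ja)$, $j\in\mathbb Z$, is nonincreasing. It therefore converges as $j\to+\infty$, and by (6.2) the limit is $\ell$. Its limit as $j\to-\infty$ is also $\ell$, so it is constant. Hence $r_a\equiv e^{\sigma a}$, and $h$ is exponential. The conditions defining $U$ now give (c). Q.E.D.

## 7. The Dual Problem and the Value of a Market

The dual portfolio problem of [4] involves a bonus function. With a separate rate for each asset, this function is

$$P(p):=\max_{y\ge0}\{s(y)-p^Ty\}.$$

For a fixed $p$, let $V(I)$ be the same maximum when only the assets in $I$ are available. Substitution is known to correspond to submodularity of the dual function (Ausubel and Milgrom [1]). Theorem 4.1 thus has the following consequence.

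**Corollary 7.1** Let $u\in U$ satisfy Theorem 4.1(c). Consider a market with any number of assets, and suppose that the demand exists at $p$. Then:

(a) $P$ is submodular on $\{p':p'\ge p\}$.

(b) Making a further asset available does not increase any other risky holding.

(c) $V$ is a nondecreasing submodular set function.

**Proof:** We have $\partial P/\partial p_i=-y_i$, which is nonincreasing in $p_j$ for $j\ne i$. This proves (a). By (2.1), $\partial s/\partial y_j<\operatorname{ess\,sup}R_j$. Closing market $j$ is therefore the same as raising $p_j$ to $\max(p_j,\operatorname{ess\,sup}R_j)$. So (b) follows from $(S_n)$, and (c) from (a). Q.E.D.

In particular, suppose that at most $k$ assets may be held. By [15], selecting them one at a time, each time with the largest gain in $V$, achieves at least the fraction $1-1/e$ of the optimal gain over the safe asset.

## 8. The Case of Power and Logarithmic Utilities

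These utilities are defined on a half-line and need separate treatment. Fix $\gamma>0$.

**Proposition 8.1** Let $u'(t)=(1+\alpha t)^{-\gamma}$ for $t>-1/\alpha$, where $\alpha>0$. There is a market of three independent assets in which the OCE demand for asset 1 strictly decreases with $p_2$ near some price vector.

**Proof:** These utilities are the normalizations of the marginal utility $t^{-\gamma}$ at $z=1/\alpha$. Their demands differ only by the factor $1/\alpha$, so it suffices to treat one $\alpha$.

Lemma 2.2 and the "only if" part of Lemma 2.1 are local. They remain valid for $h(t)=\gamma t^{-\gamma-1}$ as long as all values of $W$ are positive. If the proposition were false, (4.3) would hold with $a=1$, $0<t_1<t_2<t_3=1$ and $-t_1<b<0$.

Divide (4.3) by $|b|\,r_b(t_1)$ and let $b\downarrow-t_1$. We get $(1-\lambda)\Delta r_1\le(1-\lambda)^2r_1(t_1)$, that is, $\lambda r_1(1)\le r_1(t_2)$. As $t_1\downarrow0$ this becomes

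$$2^{-\gamma-1}\,t_2\le\big(t_2/(1+t_2)\big)^{\gamma+1},$$

which is false for small $t_2$. Q.E.D.

We turn to the EU investor with marginal utility $v'(t)=t^{-\gamma}$, unit wealth and safe return $1$. He maximizes $Ev(f_0+\sum f_iR_i)$ over the simplex of fractions $f$.

For $\gamma\le1$, absolute prudence is decreasing and at least twice absolute risk aversion. These are the conditions under which opening a second independent market lowers the demand in the first [7, Ch. 10]. The conclusion fails for a third market.

**Theorem 8.1** For every $\gamma>0$ there are three independent nonnegative returns, each with at most three values, such that the EU investor holds strictly more of asset 1 when asset 2 is available than when it is not. In both cases he holds positive amounts of the safe asset and of every available risky asset.

**Proof:** Let $Z\in\{2,4\}$ and $J\in\{0,1\}$ be independent and uniformly distributed. For $a>0$ put

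$$Y=Z+aJ,\qquad c_0=\frac{E(Y^{-\gamma}Z)}{E(Y^{-\gamma})},\qquad L=\frac{E(Y^{-\gamma}Z)}{E(Y^{-\gamma}J)},\qquad f^*=\frac a{a+L}.$$

As $a\to\infty$, we have $c_0\to EZ^{1-\gamma}/EZ^{-\gamma}<3$, while $E[(Z+a)^{-\gamma-1}Z]/E[(Z+a)^{-\gamma-1}]\to3$. Fix $a$ so large that

$$E[(Z+a)^{-\gamma-1}(Z-c_0)]>0.\tag{8.1}$$

Consider first the returns $LJ$, a constant $c$, and $Z$. Since $Z>1$, every optimal portfolio has $f_0=0$. So the investor maximizes the strictly concave function

$$G(f_1,f_2;c)=Ev\big(f_1LJ+f_2c+(1-f_1-f_2)Z\big).$$

At $(f^*,0;c_0)$ the final wealth is $W=(1-f^*)Y$, and $G_1=G_2=0$. Thus $f^*$ is the optimal holding of asset 1 when asset 2 is unavailable. At this point $G_{1c}=0$ and $G_{2c}=Ev'(W)>0$.

To sign $G_{12}$, use the identities $(1-f^*)(LJ-Z)=LJ-W$ and $Wv''(W)=-\gamma v'(W)$. They give

$$(1-f^*)G_{12}=E[v''(W)\,LJ\,(c_0-Z)]+\gamma G_2 .$$

This is positive by (8.1). By the implicit function theorem, the stationary point moves with $c$ according to

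$$\frac{d(f_1,f_2)}{dc}=\frac{G_{2c}}{G_{11}G_{22}-G_{12}^2}\,(G_{12},\,-G_{11}),$$

and both coordinates are positive. Fix $c$ slightly above $c_0$. The unique optimal portfolio then has $f_1>f^*$, $f_2>0$ and $f_3>0$.

Now let $R_1=LJ$, $R_2=cJ_2$ and $R_3=ZJ_3$. Here $J_2,J_3$ are further independent indicators, each vanishing with probability $\delta$. The resulting objective $\Phi_\delta$ satisfies $\Phi_\delta\le\Phi_0$, and $\Phi_\delta(f)\to\Phi_0(f)$ whenever $f_0>0$. The function $\Phi_0$ is upper semicontinuous, and continuous at its maximizer. Hence the maximizers converge as $\delta\to0$, with or without asset 2. The strict inequalities found above therefore persist for small $\delta>0$.

Finally, all risky returns vanish together with positive probability, and $v'(0+)=\infty$. This forces $f_0>0$ in both optimal portfolios. Q.E.D.

The example has a simple interpretation. Asset 1 is a lottery ticket, asset 2 a nearly safe bond, and asset 3 a stock. The bond displaces the stock and so lowers expected wealth in the states where the ticket wins. The winnings become more valuable, and the investor buys more tickets.

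## REFERENCES

1. Ausubel, L.M., and P.R. Milgrom, "Ascending Auctions with Package Bidding," *Frontiers of Theoretical Economics*, 1 (2002), Article 1.
2. Bell, D.E., "One-Switch Utility Functions and a Measure of Risk," *Management Science*, 34 (1988), 1416–1424.
3. Ben-Tal, A., and M. Teboulle, "Expected Utility, Penalty Functions, and Duality in Stochastic Nonlinear Programming," *Management Science*, 32 (1986), 1445–1466.
4. Ben-Tal, A., and M. Teboulle, "Portfolio Theory for the Optimized-Certainty-Equivalent Maximizing Investor," Research Report CCS 574, The University of Texas at Austin, 1987.
5. Caballé, J., and A. Pomansky, "Mixed Risk Aversion," *Journal of Economic Theory*, 71 (1996), 485–513.
6. Eeckhoudt, L., and C. Gollier, "Are Independent Optimal Risks Substitutes?" IDEI Working Paper 128, 2001.
7. Gollier, C., *The Economics of Risk and Time*, MIT Press, Cambridge, 2001.
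8. Gollier, C., and M.S. Kimball, "Toward a Systematic Approach to the Economic Effects of Risk: Characterizing Utility Functions," TSE Working Paper 18-909, 2018.
9. Hart, O.D., "Some Negative Results on the Existence of Comparative Statics Results in Portfolio Theory," *Review of Economic Studies*, 42 (1975), 615–621.
10. Karlin, S., and Y. Rinott, "Classes of Orderings of Measures and Related Correlation Inequalities, I," *Journal of Multivariate Analysis*, 10 (1980), 467–498.
11. Karlin, S., and Y. Rinott, "M-Matrices as Covariance Matrices of Multinormal Distributions," *Linear Algebra and its Applications*, 52/53 (1983), 419–438.
12. Kimball, M.S., "Standard Risk Aversion," *Econometrica*, 61 (1993), 589–611.
13. Long, C.D., "Optimal Parlay Wagering and Whitrow Asymptotics: A State-Price and Implicit-Cash Treatment," arXiv:2603.26620, 2026.
14. McEntire, P.L., "Portfolio Theory for Independent Assets," *Management Science*, 30 (1984), 952–963.
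15. Nemhauser, G.L., L.A. Wolsey, and M.L. Fisher, "An Analysis of Approximations for Maximizing Submodular Set Functions, I," *Mathematical Programming*, 14 (1978), 265–294.
16. Pratt, J.W., and R.J. Zeckhauser, "Proper Risk Aversion," *Econometrica*, 55 (1987), 143–154.
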